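# The discrete Nerlove-Arrow model with a total budget: How far the turnpike extends

Claude

*Autonomous unpublished manuscript*

**Abstract**

We cap the present value of total expenditure in the discrete Nerlove-Arrow model and drop concavity. Suppose that large stocks are unprofitable and that, without the cap, no price of capital at or above the actual one makes a two-cycle optimal. Then infinite-horizon optimal paths converge for almost every budget, and for every budget if the payoff is differentiable.

We show how little this can be improved. Take zero initial capital and a payoff that is strictly convex and continuously differentiable up to a profitable saturation level. Below an explicit and sharp critical discount rate, every on-off schedule whose switches are far enough apart is the unique optimum for the budget it costs. The Hausdorff dimension of the set of budgets without a turnpike tends to 1 as the discount rate $r$ tends to 0. Below the critical rate, for nearby payoffs with curvature at most $M$, repeated oscillations of a fixed amplitude can last $\ln M/\ln(1+r)$ periods and no longer, up to an additive constant.

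Keywords: Nerlove-Arrow, budget constraint, turnpike, pulsing, Hausdorff dimension.

JEL Classification: C61, M37.

## 1 Introduction

In the model of Nerlove and Arrow (1962) a firm buys a depreciating capital, such as goodwill, in order to maximize its discounted profit. Artzrouni and Cassagnard (2010, 2017) solve the discrete version explicitly for a concave payoff. Over a long horizon the capital moves to a constant level, the turnpike, and stays there until a final exit period. Their 2010 paper closes by asking about non-concave payoffs and by singling out a cap on total expenditure as difficult. Sethi (1977) had studied such a cap in continuous time.

Neither change alone is expected to produce complicated paths. With a concave payoff, a budget acts like a higher price of capital. Without concavity, Kamihigashi and Roy (2006) show in a related growth model with a linear objective that optimal paths tend to zero or reach a steady state in finite time.

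Oscillating optima are known to arise from other ingredients. In advertising these include fixed and pulsing costs (Hahn and Hyun, 1991), a filtered S-shaped response to expenditure (Feinberg, 1992), and wearout (Naik, Mantrala and Sawyer, 1998). Bronnenberg (1998) studies pulsing frequency under a budget. In growth theory, Boldrin and Montrucchio (1986) realize prescribed dynamics by tailoring the objective under heavy discounting. Nishimura and Yano (1995) obtain chaos under light discounting with a technology chosen according to the discount rate.

The closest work is that of Kamihigashi (2000, 2012). He shows that when choices are indivisible and the value is strictly increasing in wealth, optimal paths are aperiodic for almost every wealth level.

Here expenditure is divisible and its cost is linear. For S-shaped payoffs the almost-everywhere conclusion is then reversed: optimal paths converge. Yet for a fixed convex saturating payoff and light discounting, the exceptional budgets produce *every* sufficiently slow on-off schedule as a *unique* optimum. We know of no earlier result of either kind for a budget-constrained model.

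Section 2 formulates the problem. Section 3 gives the assumptions and two preliminary results. Section 4 contains the turnpike theorem and the examples that limit it. Section 5 treats a power payoff, and Section 6 discusses what is left open. Proofs are in the Appendix.

## 2 Discrete model with a total budget

### 2.1 Formulation

Let $r>0$ be the discount rate, $\delta\in(0,1)$ the depreciation rate, $\beta>0$ the unit price of capital and $\pi$ the payoff function. We write

$$\gamma=\frac1{1+r},\qquad a=1-\delta,\qquad \rho=\gamma a,\qquad c=\beta(r+\delta).$$

A *path* is a sequence $K=(K_m)_{m\ge0}$ with $K_0\ge 0$ given and expenditures $z_m=\beta(K_{m+1}-aK_m)\ge0$. For a horizon $k\le\infty$ and a budget $B\ge0$, the problem is

$$\max\sum_{m=0}^{k-1}\gamma^m\big(\pi(K_m)-z_m\big)\quad\text{subject to}\quad\sum_{m=0}^{k-1}\gamma^m z_m\le B.\tag{1}$$

If $k$ is finite we set $z_m=0$ for $m\ge k-1$. The horizon is infinite unless stated otherwise. Define

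$$P(K)=\sum_{m\ge1}\gamma^m\pi(K_m),\qquad S(K)=\sum_{m\ge1}\gamma^mK_m,\qquad L_\theta=P-\theta S,$$

and $\|K-K'\|=\sum_{m\ge1}\gamma^m|K_m-K'_m|$. Since $\sum\gamma^mz_m=cS(K)-\beta aK_0$, the infinite-horizon problem is

$$V(b)=\max\{L_c(K):S(K)\le b\},\qquad b=(B+\beta aK_0)/c.\tag{2}$$

### 2.2 Dynamic programming without the budget

The following holds throughout.

**Assumption A.** The payoff $\pi$ is continuous and non-decreasing with $\pi(0)=0$. For some positive $\bar K\ge K_0$, the function $\pi(x)-cx$ is strictly decreasing on $[\bar K,\infty)$.

Replacing $K_m$ by $\min(K_m,\bar K)$ gives a path. If this changes anything, it lowers $S$ and raises $L_\theta$ for every $\theta\ge c$. We may therefore restrict attention to paths in $[0,\bar K]$, which have the form

$$K_m=p_m\bar K+(1-p_m)aK_{m-1},\qquad 0\le p_m\le1.\tag{3}$$

The set of sequences $(p_m)$ is compact, so optimal paths exist.

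Maximizing $L_\theta$ is the unconstrained problem at the price $\theta/(r+\delta)$. Let $H_\theta(y)$ be the maximum of $\sum_{j\ge0}\gamma^j(\pi(y_j)-\theta y_j)$ over paths in $[0,\bar K]$ with $y_0=y$. Then

$$H_\theta(y)=\pi(y)-\theta y+\gamma\bar H_\theta(ay),\qquad \bar H_\theta(x)\stackrel{\text{def.}}{=}\max_{x\le y\le\bar K}H_\theta(y).\tag{4}$$

By (3) and compactness, both functions are jointly continuous in $\theta$ and the capital.

## 3 Assumptions and preliminary results

### 3.1 Two-cycles

We say that $\pi$ has an *optimal two-cycle* if, for some $\theta\ge c$ and $ay\le x<y\le \bar K$, the path $x,y,x,y,\dots$ maximizes $L_\theta$ from $x$. By (4) this is equivalent to

$$H_\theta(x)=H_\theta(y)=\bar H_\theta(ax).\tag{5}$$

If $h$ is this common value, then $\pi(w)-\theta w$ equals $(1-\gamma)h$ at $x$ and $y$. Comparison with constant paths shows that it is at most $(1-\gamma)h$ for $w\ge ax$. So $x$ and $y$ are positive local maximizers of equal height.

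Call $\pi$ *S-shaped* if it is strictly convex up to some level and concave afterwards, with no affine piece of slope $\ge c$. By the preceding observation, an S-shaped payoff has no optimal two-cycle.

For $0<u<v$, a path *rises twice through $[u,v]$ after $T$* if there are times $T\le m_1<m_2<m_3<m_4$ with $K_{m_1},K_{m_3}\le u$ and $K_{m_2},K_{m_4}\ge v$.

**Proposition 1.** *Suppose that $\pi$ has no optimal two-cycle, and let $0<u<v$. There is $\varepsilon>0$ such that, for every $\theta\ge c$ and $T$, no path in $[0,\bar K]$ that satisfies*

$$H_\theta(K_{m+1})\ge\bar H_\theta(aK_m)-\varepsilon\qquad(m\ge T)\tag{6}$$

*rises twice through $[u,v]$ after $T$.*

*Proof.* See Appendix A.1. □

### 3.2 Saturating payoffs and slow schedules

The examples use the following S-shaped payoffs. The units of capital and money are chosen so that saturation occurs at $(1,1)$.

**Assumption B.** The payoff $\pi$ is strictly convex and continuously differentiable on $[0,1]$, and equals 1 on $[1,\infty)$. Moreover $K_0=0$ and $c<1$.

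Without a budget, the optimal path is then $K_m=1$ for all $m\ge1$. Writing $\dot\pi$ for the derivative on $[0,1]$, we define

$$Q(r)=(1-\rho)\sum_{j\ge0}\rho^j\dot\pi(a^{j+1}),\qquad r^*=\sup\{r:Q(r)<1\}.\tag{7}$$

The function $Q$ is continuous. It is strictly increasing, because a higher $r$ shifts weight toward the earlier and larger terms. It tends to $\dot\pi(a)$ as $r\to\infty$, and

$$Q(0)=\sum_{j\ge0}(a^j-a^{j+1})\dot\pi(a^{j+1})<\pi(1)=1.$$

Hence $r^*>0$, and $r^*=\infty$ exactly when $\dot\pi(a)\le1$.

We use (3) with $\bar K=1$ and $p_0=0$. A *schedule* is a path with every $p_m\in\{0,1\}$. In each period the capital is either brought to saturation ("on") or left to decay ("off"). Time $m$ is a *start* if $(p_{m-1},p_m)=(0,1)$ and a *stop* if $(p_{m-1},p_m)=(1,0)$. A schedule is *$N$-slow* if any two of these switches are at least $N$ periods apart.

**Proposition 2.** *Under Assumption B with $r<r^*$, there are an integer $N=N(r)$, a number $\kappa>0$ and a compact interval $I\subset[c,\infty)$ such that*

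$$\min_{\theta\in I}\big\{L_\theta(K)-L_\theta(\hat K)\big\}\le-\kappa\|K-\hat K\|\tag{8}$$

*for every $N$-slow schedule $\hat K$ and every path $K$ with $S(K)<\infty$. For fixed $\pi,\delta,\beta$ one can take*

$$N(r)=\frac{\ln(1/r)+O(1)}{\ln(1+r)}\qquad(r\to0).\tag{9}$$

*Proof.* See Appendix A.2. □

The multiplier in (8) has to depend on the competing path. By Proposition 1, a schedule with infinitely many switches maximizes no $L_\theta$ with $\theta\ge c$. The usual sufficiency argument with a single multiplier (Everett, 1963) therefore cannot certify it.

## 4 Main results

We begin with what survives of the turnpike.

**Proposition 3.** *Let Assumption A hold and let the horizon be infinite. If $\pi$ has no optimal two-cycle, then:*

1. *For Lebesgue-almost every budget, every optimal path converges.*
2. *If $\pi$ is differentiable on $(0,\infty)$, this holds for every budget.*
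3. *Given $0<u<v$, there are $\varepsilon_0>0$ and $C$ with the following property. Let $\tilde\pi$ satisfy Assumption A with the same $\bar K$, let $\sup|\tilde\pi-\pi|\le\varepsilon_0$, and let the derivative of $\tilde\pi$ be $M$-Lipschitz with $M\ge1$. If $K$ is optimal for $\tilde\pi$ at some budget and $K_{s-1}\le u<K_s$, then $K$ does not rise twice through $[u,v]$ after*

$$s+\frac{\ln M}{\ln(1+r)}+C.\tag{10}$$

*Conversely, suppose that $(x,y)$ is an optimal two-cycle, $K_0=x$ and $r\le1$. Then all but countably many budgets in some non-trivial interval have a non-convergent optimal path.*

*Proof.* See Appendix A.3. □

The next result is the central one. It shows that "almost every" cannot be removed from part 1, nor differentiability from part 2.

**Proposition 4.** *Let Assumption B hold with $r<r^*$, and let $N=N(r)$.*

1. *Every $N$-slow schedule $\hat K$ is the unique infinite-horizon optimal path for the budget $\hat B=cS(\hat K)$.*
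2. *There is a constant $C$, independent of $\hat K$, with the following property. For every horizon $k\le\infty$, budget $B$ and continuous payoff $\tilde\pi$, every solution $K$ of* (1) *satisfies*

$$|K_m-\hat K_m|\le C(1+r)^m\Big(\gamma^k+|B-\hat B|+\sup|\tilde\pi-\pi|\Big).\tag{11}$$

3. *The set of budgets whose infinite-horizon optimal path is unique and does not converge has Hausdorff dimension at least $\alpha$, where $\alpha>0$ solves $\gamma^\alpha+\gamma^{\alpha N}=1$. For fixed $\pi,\delta,\beta$,*

$$\alpha\ge1-O\big(1/\ln(1/r)\big)\qquad(r\to0).\tag{12}$$

*The threshold is sharp. If Assumption B holds with $r>r^*$, then for all large $N$ no $N$-slow schedule with two or more starts is optimal for any budget.*

*Proof.* See Appendix A.4. □

With $B=\hat B$ and $\tilde\pi=\pi$, inequality (11) reads $|K_m-\hat K_m|\le C\gamma^{k-m}$. This is an exponential turnpike estimate for the finite-horizon problem, with an arbitrary slow schedule in place of the constant level.

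By (12), the null set in Proposition 3 admits no dimension bound below 1 that is uniform in $r$, even for one fixed payoff. The spacing (9) is also optimal up to the $O(1)$ term: Appendix A.4 shows that (8) forces $N\ge\ln(1/r)/\ln(1+r)$.

Finally, the bound (10) is attained.

**Proposition 5.** *Let Assumption B hold with $r<r^*$, and let $a<u<v<1$. There are a budget and a constant $C$ such that, for every large $M$, some S-shaped payoff $\pi_M$ has the following properties. It satisfies Assumption A with $\bar K=2$, its derivative is $M$-Lipschitz, and $\sup|\pi_M-\pi|\le C/M$. Each of its optimal paths has $K_1>u$ and rises twice through $[u,v]$ after*

$$\frac{\ln M}{\ln(1+r)}-C.$$

*Proof.* See Appendix A.5. □

## 5 Application

### 5.1 Power payoff function

Artzrouni and Cassagnard illustrate their solution with a power payoff whose exponent $\lambda$ is below 1. We add saturation and let the exponent pass 1:

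$$\pi(x)=\min(x,1)^\lambda,\qquad K_0=0,\qquad c<1.$$

For $\lambda<1$, Jensen's inequality shows that the optimal capital is constant from period 1 on, whatever the budget. For $\lambda>1$, Assumption B holds and

$$Q(r)=\frac{\lambda a^{\lambda-1}(r+\delta)}{1+r-a^\lambda},\qquad r^*=\begin{cases}\dfrac{1-a^\lambda-\lambda\delta a^{\lambda-1}}{\lambda a^{\lambda-1}-1}&\text{if }\lambda a^{\lambda-1}>1,\\[2mm]\infty&\text{otherwise.}\end{cases}$$

Parts 1–3 of Proposition 4 thus apply to every $\lambda>1$ when $r$ is small, and to every $(r,\delta)$ when $\lambda$ is large.

The numerical example of Artzrouni and Cassagnard (2010) has $\beta=0.4$, $\delta=0.3$ and $r=0.25$. Here $r^*=0.225$ for $\lambda=2$ and $r^*\approx0.46$ for $\lambda=3$, so these two exponents lie on opposite sides of the threshold.

### 5.2 Budgets with a prescribed optimum

Let $r<r^*$ and $n\ge N(r)$. The schedule that starts at time 1 and alternates $n$ periods on with $n$ periods off costs

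$$B_n=\beta\,\frac{1+\delta(1-\gamma^{n-1})/r-a^{n+1}\gamma^{2n}}{1-\gamma^{2n}}.\tag{13}$$

At this budget the unique optimum is a cycle of period $2n$. At another budget, the lengths of the successive on and off spells of the unique optimum are the primes exceeding $N(r)$.

## 6 Discussion

The mechanism behind Proposition 4 can be described informally. Convexity makes partial investment wasteful, so money is best spent on whole periods at saturation. When a campaign ends a small sum is left over, and it earns interest until it can finance another campaign. Ever finer digits of the budget thus determine ever later campaigns. A differentiable payoff lets a small enough remainder be absorbed by an earlier investment, which ends the process.

It matters that the budget is in present value. A cap on undiscounted expenditure over an infinite horizon forces $K_m\to0$.

We have not determined the exact dimension of the exceptional set at a fixed $r$. For $r>r^*$ we exclude slow schedules with repeated starts, but not other non-convergent paths. The case $r=r^*$ is not treated.

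## A Appendix

### A.1 Proof of Proposition 1

Suppose that a path satisfies (6) with $\varepsilon\le1$ and rises twice. We may take $y=K_{m_2}$ to be its largest value on $[m_1,m_3]$, and $m_3$ to be the first time after $m_2$ with $K_{m_3}\le u$. Put $x=K_{m_3}$. The set $\Lambda=\{K_m:m_2\le m\le m_3\}$ lies in $[x,y]$. Since $K_{m+1}\ge aK_m$, it meets $[aw,w]$ for each $w\in[x,y)$.

Each $w\in[x,y)$ satisfies $K_m\le w<K_{m+1}$ for some $m\ge T$. This happens between $m_1$ and $m_2$ if $w\ge u$, and between $m_3$ and $m_4$ otherwise. As $\bar H_\theta$ is non-increasing, (6) gives

$$\bar H_\theta(w)\ge\bar H_\theta(aw)-\varepsilon\qquad(x\le w<y).\tag{14}$$

Every point of $\Lambda$ is reached from a level at most $y$, so

$$H_\theta\ge\bar H_\theta(ay)-\varepsilon\quad\text{on }\Lambda.\tag{15}$$

Next we bound $\theta$. For all $w\in[0,\bar K]$ we have $0\le H_\theta(w)+\theta w/(1-\rho)\le\pi(\bar K)/(1-\gamma)$. At a step with $K_m\le u<K_{m+1}$, we have $K_{m+1}-aK_m>\delta u$ and $H_\theta(K_{m+1})\ge H_\theta(aK_m)-1$. Hence $\theta\delta u/(1-\rho)\le1+\pi(\bar K)/(1-\gamma)$.

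If the proposition fails, such paths exist with $\varepsilon\to0$. Pass to a subsequence along which $\theta,x,y$ converge and $\Lambda$ converges in the Hausdorff metric, and keep the same names for the limits. Then $x\le u<v\le y$ and $y\in\Lambda$.

By (14) and continuity, $\bar H_\theta$ is constant on $[aw,w]$ for all $w\in[x,y]$. It therefore equals a constant $h$ on $[ax,y]$. By (15), $H_\theta=h$ on $\Lambda$.

The closed set $\Lambda$ meets $[aw,w]$ for all $w\in(x,y)$. It must contain a point $x'\in[ay,y)$, since otherwise it would miss $[aw,w]$ for $w$ just below $y$. The pair $(x',y)$ satisfies (5), a contradiction.

### A.2 Proof of Proposition 2

The proof uses value losses in the manner of turnpike theory (McKenzie, 1976). It evaluates them at an entry price and an exit price, a distinction familiar from Dixit (1989).

Fix $0<r_0<r^*$ with $\beta(r_0+\delta)<1$, and let $0<r\le r_0$. A constant is *uniform* if it depends only on $\pi,\delta,\beta,r_0$. In this subsection $C$ denotes uniform constants. Paths lie in $[0,1]$ until the last paragraph.

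**Step 1: Two prices.** For $y\in[0,1]$ let $R(y)=\sum_{j\ge0}\gamma^j\pi(ya^j)$. This function is strictly convex, $R-\pi$ is convex, and $Q(r)=(1-\rho)\dot R(a)$. Since $\pi(x)\le x$, the series for $R$ and $\dot R$ converge uniformly in $y$ and in $r\in[0,r_0]$, *including* $r=0$. Set

$$\theta_0=1,\qquad\theta_1=(1-\rho)\frac{R(1)-R(a)}{\delta},\qquad U(y)=R(y)-\frac{\theta_1y}{1-\rho}.$$

From $R(1)=1+\gamma R(a)$ and $R(a)\le a/(1-\rho)$ we get $\theta_1\ge1$. Strict convexity gives $\theta_1<(1-\rho)\dot R(1)$. Also $U(a)=U(1)$, so $U$ is strictly decreasing on $[0,a]$.

By compactness of $[0,r_0]$ there is a uniform $\eta>0$ with

$$c\le1-\eta,\qquad Q(r)\le1-4\eta,\qquad(1-\rho)\dot R(1)\ge\theta_1+3\eta.\tag{16}$$

Let $I=[1-\eta,\theta_1+\eta]$. For a uniform $\xi\in(0,1/2)$, to be fixed in Step 5, put

$$\nu=\xi(1-\gamma),\qquad N_1=\Big\lceil\frac{\ln\nu}{\ln\gamma}\Big\rceil,\qquad N_2=\Big\lceil\frac{\ln\nu}{\ln a}\Big\rceil,\qquad N=N_1+N_2.$$

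This choice satisfies (9). The constants $C$ will not depend on $\xi$. Fix an $N$-slow schedule $\hat K$ with controls $\hat p_m$, and let $G(K)$ be the left side of (8).

**Step 2: Losses.** Define

$$g^0_m=K_m-\pi(K_m),\qquad g^1_m=U(aK_{m-1})-U(K_m).$$

Then $L_{\theta_i}(K)=-\sum_{m\ge1}\gamma^mg^i_m$ for $i=0,1$. For $i=1$ this follows from $\pi(y)-\theta_1y=U(y)-\gamma U(ay)$ and $U(0)=0$.

For $x\in[0,a]$, the function $p\mapsto p+(1-p)\pi(x)-\pi(p+(1-p)x)$ is concave and vanishes at 0 and 1. Its value at $1/2$ has a positive minimum over $x$. It is therefore at least $\sigma\min(p,1-p)$ for a uniform $\sigma>0$. Taking $x=aK_{m-1}$ gives

$$g^0_m\ge\sigma\min(p_m,1-p_m),\qquad g^1_m\ge\sigma\min(p_m,1-p_m)+p_m\big(U(aK_{m-1})-U(a)\big).\tag{17}$$

The last term is non-negative. After decreasing $\sigma$ uniformly, we also have the following two facts.

- If $p_{m-1}\ge1/2>p_m$, then $K_m\in[a/2,(1+a)/2]$, so $g^0_m\ge\sigma$.
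- If $p_{m-1}<1/2\le p_m$, then $K_{m-1}\le(1+a)/2$, so $g^1_m\ge\frac12\big[U(a(1+a)/2)-U(a)\big]\ge\sigma$.

Accordingly we call stops *0-costly* and starts *1-costly*.

**Step 3: Paths with a small loss.** Let $\mathcal P_n$ be the set of paths that agree with $\hat K$ before time $n\ge1$, and put $\ell_i(K)=\sum_{m\ge n}\gamma^mg^i_m$. Let $\mathcal C_i$ consist of the schedules in $\mathcal P_n$ with no $i$-costly switch at times $\ge n$.

The controls of these schedules are monotone from time $n-1$ on, all in the same direction. Any two members of $\mathcal C_i$ are therefore ordered pointwise, and

$$\|K'-K''\|=|S(K')-S(K'')|\qquad(K',K''\in\mathcal C_i).\tag{18}$$

We claim that each $K\in\mathcal P_n$ has some $K'\in\mathcal C_i$ with

$$\|K-K'\|\le C\ell_i(K)/(1-\gamma).\tag{19}$$

Round $p_m$ to 1 if $p_m\ge1/2$ and to 0 otherwise. The resulting schedule $\tilde K\in\mathcal P_n$ satisfies

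$$|K_m-\tilde K_m|\le a|K_{m-1}-\tilde K_{m-1}|+\min(p_m,1-p_m).$$

So $\|K-\tilde K\|\le\ell_i(K)/(\sigma\delta)$ by (17). If $\tilde K\notin\mathcal C_i$, let $T$ be its first $i$-costly switch at or after $n$. Step 2 gives $\ell_i(K)\ge\sigma\gamma^T$. Freezing the control at its value at time $T-1$ produces a member of $\mathcal C_i$ within $\gamma^T/(1-\gamma)$ of $\tilde K$. This proves (19).

**Step 4: A serious competitor is close to $\hat K$.** We first show that, for each $n$, some $i\in\{0,1\}$ satisfies

$$\ell_i(\hat K)\le C\nu\gamma^n.\tag{20}$$

Along a schedule, $g^1_m$ vanishes except at starts, where it is at most $U(0)-U(1)\le C$. If $\hat K$ has no start in $[n,n+N_1)$, then $\ell_1(\hat K)\le C\gamma^{n+N_1}/(1-\gamma^N)$, which gives (20).

Otherwise $\hat K$ has a start $s\in[n,n+N_1)$. Any earlier stop precedes $n-N_2$, so $\hat K_m\le\nu a^{m-n}$ for $n\le m<s$. Later stops occur at or after $n+N$, at least $N$ periods apart. An off spell beginning at $t$ contributes at most $\gamma^t/\delta$ to $\ell_0$, and on periods contribute nothing. Thus $\ell_0(\hat K)\le3\nu\gamma^n/\delta$, and (20) holds again.

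Now let $K\in\mathcal P_n$ satisfy $G(K)>-\nu\gamma^n$, and take $i$ as in (20). Both $\theta_i-\eta$ and $\theta_i+\eta$ lie in $I$, so

$$G(K)\le\ell_i(\hat K)-\ell_i(K)-\eta|S(K)-S(\hat K)|.$$

Hence $\ell_i(K)$ and $|S(K)-S(\hat K)|$ are at most $C\nu\gamma^n$. Applying (19) to both $K$ and $\hat K$, and then (18), we obtain

$$\|K-\hat K\|\le C\xi\gamma^n.\tag{21}$$

**Step 5: Correcting one decision.** Let $K\in\mathcal P_n$ satisfy (21). Obtain $K'\in\mathcal P_{n+1}$ by replacing $p_n$ with $\hat p_n$ and keeping the other controls. With $d=K'_n-K_n$ and $w_j=\prod_{q=1}^j(1-p_{n+q})$, we have $K'_{n+j}-K_{n+j}=da^jw_j$. Convexity gives

$$L_\theta(K')-L_\theta(K)\ge\gamma^nd\,D_\theta(K),\qquad D_\theta(K)\stackrel{\text{def.}}{=}\sum_{j\ge0}\rho^jw_j\big(\dot\pi(K_{n+j})-\theta\big).\tag{22}$$

We first evaluate $D_\theta$ at $\hat K$. Let $n+l$ be the first on period of $\hat K$ after $n$, with $l=\infty$ if there is none. Let $A_l(y)$ be the average of $\dot\pi(ya^j)$ over $0\le j<l$, with weights proportional to $\rho^j$. Then

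$$D_\theta(\hat K)=\big(A_l(\hat K_n)-\theta\big)\sum_{j<l}\rho^j,\qquad 0\le A_l(y)-(1-\rho)\dot R(y)\le a^l\dot\pi(1).$$

If $\hat p_n=1$, then (16) gives $D_\theta(\hat K)\ge2\eta$ for $\theta\in I$.

If $\hat p_n=0$, then $\hat K_n\le a$. By slowness, either $\hat K_n\le a^{N/2}$ or $l\ge N/2$. Therefore

$$A_l(\hat K_n)\le\max\big\{\dot\pi(a^{N/2}),\;Q(r)+a^{N/2}\dot\pi(1)\big\}.$$

Since $a^N\le\xi$ and $\dot\pi(0)\le Q(r)\le1-4\eta$, the right side is at most $1-3\eta$ for a small uniform $\xi$. Then $D_\theta(\hat K)\le-2\eta$ for $\theta\in I$.

We now pass from $\hat K$ to $K$. By (21), $|K_{n+j}-\hat K_{n+j}|\le C\xi(1+r_0)^j$. The control $p_m=(K_m-aK_{m-1})/(1-aK_{m-1})$ is a Lipschitz function of $(K_{m-1},K_m)$, and $\dot\pi$ is uniformly continuous. So each term of $D_\theta(K)-D_\theta(\hat K)$ tends to 0 with $\xi$, uniformly in $r,n,\theta,K,\hat K$. The $j$th term is also bounded by $Ca^j$. We can therefore fix a uniform $\xi$ such that $|D_\theta(K)-D_\theta(\hat K)|\le\eta$ on $I$.

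We have $d\ge0$ when $\hat p_n=1$ and $d\le0$ when $\hat p_n=0$. The lower bound in (22) is thus at least $\eta\gamma^n|d|$ for all $\theta\in I$. As $\|K'-K\|\le\gamma^n|d|/\delta$, we conclude that

$$G(K')\ge G(K)+\eta\delta\|K'-K\|.\tag{23}$$

**Step 6: Conclusion.** Given $K$, let $K^{(n)}\in\mathcal P_n$ use the controls of $\hat K$ before $n$ and those of $K$ from $n$ on. Thus $K^{(1)}=K$. Put $\kappa=\min\{\eta\delta,\nu(1-\gamma)\}$.

As long as $G(K^{(n)})>-\nu\gamma^n$, Steps 4 and 5 give (23) for the pair $K^{(n)},K^{(n+1)}$. At the first $n$ where this condition fails,

$$G(K^{(n)})\le-\nu\gamma^n\le-\kappa\|K^{(n)}-\hat K\|.$$

Summing and using the triangle inequality gives (8). If the condition never fails, the same sum gives (8), because $K^{(n)}\to\hat K$ and $G(K^{(n)})\to0$.

Finally, suppose that $K$ exceeds 1 somewhere, and let $K'_m=\min(K_m,1)$. Then $L_\theta(K)=L_\theta(K')-\theta\|K-K'\|$, and $\theta\ge\kappa$ on $I$. So (8) for $K'$ implies (8) for $K$.

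### A.3 Proof of Proposition 3

Let $K$ be optimal. Consider any path $K'$ in $[0,\bar K]$ that agrees with $K$ through time $n$, and write $\Delta P=P(K')-P(K)$ and $\Delta S=S(K')-S(K)$. Then $|\Delta S|\le\|K'-K\|\le\bar K\gamma^{n+1}/(1-\gamma)$. In each part we find $\theta\ge c$ and numbers $\varepsilon_n$ such that, for all these $K'$,

$$\Delta P-\theta\Delta S\le\varepsilon_n\gamma^{n+1}.\tag{24}$$

Choosing $K'$ to continue optimally for $L_\theta$ then yields $H_\theta(K_{n+1})\ge\bar H_\theta(aK_n)-\varepsilon_n$. If $\varepsilon_n\to0$, Proposition 1 rules out $\liminf K_m<u<v<\limsup K_m$, so $K$ converges.

*Part 1.* The function $V$ in (2) is non-decreasing, so by Lebesgue's theorem it is differentiable at almost every $b$. At such a point,

$$\Delta P-c\Delta S\le V(b+\Delta S)-V(b)=\dot V(b)\Delta S+o(\gamma^n),$$

uniformly in $K'$. This is (24) with $\theta=c+\dot V(b)$ and $\varepsilon_n\to0$.

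*Part 2.* A path with finitely many positive expenditures tends to 0. Otherwise choose $s<s'$ with $z_{s-1},z_{s'-1}>0$. Let $E_m=a^{m-s}$ for $s\le m<s'$, and $E_m=0$ elsewhere. Adding $tE$ changes only these two expenditures, so $K+tE$ is a path for small $|t|$.

Since $K_m>0$ for $m\ge s$, there is $\theta$ with $P(K+tE)-P(K)=t\theta S(E)+o(t)$. Negative $t$ respects the budget, so optimality gives $\theta\ge c$.

For large $n$, put $t=-\Delta S/S(E)$. The path $K'+tE$ costs the same as $K$, and the two modifications concern disjoint periods. Hence

$$0\ge P(K'+tE)-P(K)=\Delta P-\theta\Delta S+o(\gamma^n),$$

which is (24) with $\varepsilon_n\to0$.

*Part 3.* Here $K$ is optimal for $\tilde\pi$, and $\tilde P$ denotes the corresponding payoff sum. The constants $C$ do not depend on $\tilde\pi,M,s$ or the budget.

Let $E_m=a^{m-s}$ for all $m\ge s$, and $E_m=0$ before. Adding $tE$ changes only $z_{s-1}$, which exceeds $\beta\delta u$. It is therefore allowed for $|t|\le\delta u$. Define $\theta$ so that $\theta S(E)$ is the derivative of $\tilde P(K+tE)$ at $t=0$. As before, $\theta\ge c$.

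Since $S(E)=\gamma^s/(1-\rho)$, the number $t=-\Delta S/S(E)$ satisfies $|t|\le C\gamma^{n-s}$. This is at most $\delta u$ once $n-s$ exceeds a constant. The mean value theorem and the Lipschitz bound give

$$\big|\tilde P(K'+tE)-\tilde P(K')-t\theta S(E)\big|\le M|t|\big(\|K'-K\|+|t|S(E)\big)\le CM\gamma^{n-s}\gamma^{n+1}.$$

Optimality gives $\tilde P(K'+tE)\le\tilde P(K)$. Replacing $\tilde\pi$ by $\pi$ in the periods after $n$, we obtain (24) with

$$\varepsilon_n=CM\gamma^{n-s}+2\varepsilon_0/(1-\gamma).$$

Take $\varepsilon$ from Proposition 1 and $\varepsilon_0=\varepsilon(1-\gamma)/4$. Then $\varepsilon_n\le\varepsilon$ from the time (10) on, for a suitable constant in (10), and Proposition 1 applies.

*The converse.* This is a counting argument of the kind used by Kamihigashi (2012). By (4) and (5), every sequence in $\{x,y\}$ starting at $x$ is a path that maximizes $L_\theta$. Since $L_c=L_\theta+(\theta-c)S$, it is optimal for the budget it costs.

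For $\gamma\ge1/2$, the greedy algorithm writes every number in $[0,1/r]$ as a sum of distinct powers $\gamma^m$, $m\ge1$. The costs of these paths therefore fill an interval. Only countably many of the paths converge.

### A.4 Proof of Proposition 4

*Parts 1 and 2.* Constants may now depend on $r$. Let $\Delta$ be the sum in parentheses in (11), which we may assume finite. Form $K^\circ$ from $\hat K$ by cancelling the expenditures from time $k-1$ on and, if $B<\hat B$, multiplying by $B/\hat B$. This path is feasible, and $\|K^\circ-\hat K\|\le C\Delta$. As $\pi$ is Lipschitz, $L_c(K^\circ)\ge L_c(\hat K)-C\Delta$.

On feasible paths, the objective in (1) with payoff $\tilde\pi$ differs from $L_c$ by at most $\Delta/(1-\gamma)$. A solution $K$ therefore satisfies

$$L_c(K)\ge L_c(\hat K)-C\Delta,\qquad S(K)\le S(\hat K)+\Delta/c.$$

Since $L_\theta=L_c-(\theta-c)S$ and $I\subset[c,\infty)$ is bounded, we get $L_\theta(K)-L_\theta(\hat K)\ge-C\Delta$ on $I$. Then (8) gives $\|K-\hat K\|\le C\Delta/\kappa$, which implies (11). The case $\Delta=0$, together with the existence of an optimal path, is part 1.

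*Part 3.* Let two $N$-slow schedules $K,K'$ first differ at time $n$. Apply (8) with each in the role of $\hat K$, and add the two inequalities. The payoff sums cancel, leaving

$$|I|\,|S(K)-S(K')|\ge2\kappa\|K-K'\|\ge2\kappa\delta\gamma^n,\tag{25}$$

where $|I|$ is the length of $I$.

Draw a random schedule whose switching times are the partial sums of independent gaps. Each gap equals $j\ge N$ with probability $\gamma^{\alpha j}$; these probabilities sum to 1 by the definition of $\alpha$. The schedule is $N$-slow and switches infinitely often. By part 1, its cost belongs to the set of budgets under study.

Any prescribed $p_1,\dots,p_n$ with last switch at $t\le n$ (or $t=0$ if there is none) has probability at most

$$\gamma^{\alpha t}\sum_{j>n-t}\gamma^{\alpha j}\le\frac{\gamma^{\alpha n}}{1-\gamma^\alpha}.$$

By (25), all $N$-slow schedules with cost in a given interval of length less than $2c\kappa\delta\gamma^n/|I|$ agree through time $n$. The law of the cost thus gives mass at most $Ch^\alpha$ to each interval of length $h$. The mass distribution principle (Falconer, 2003, Section 4.1) states that a set carrying such a probability measure has Hausdorff dimension at least $\alpha$.

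In particular $\alpha\le1$, so $\gamma^{\alpha N}=1-\gamma^\alpha\le1-\gamma\le r$. Hence

$$1\ge\alpha\ge\frac{\ln(1/r)}{N\ln(1+r)}.$$

With (9) this proves (12). The argument applies to any $N$ for which (8) holds, so it also proves the lower bound on $N$ stated in Section 4.

*Sharpness of $r^*$.* Let $Q(r)>1$, and let the $N$-slow schedule $\hat K$ stop at $t$ and next start at $s\ge t+N$. Let $K'$ agree with $\hat K$ before $s$ and stay off afterwards. The saving $\Delta=S(\hat K)-S(K')$ lies between $\delta\gamma^s$ and $\gamma^s/(1-\gamma)$. Since $0\le\pi(x)\le x$,

$$P(\hat K)-P(K')\le\sum_{m\ge s}\gamma^m\hat K_m\le\Delta+\frac{\gamma^sa^N}{\delta}\le\Big(1+\frac{a^N}{\delta^2}\Big)\Delta.$$

Spend the saving by adding $\tau a^{m-t}$ to $K'_m$ for $m\ge t$, where $\tau=(1-\rho)\gamma^{-t}\Delta$. For large $N$ we have $\tau\le\gamma^N/(1-\gamma)\le\delta$. The new path $K''$ costs the same as $\hat K$. With $R$ as in Appendix A.2, convexity gives

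$$P(K'')-P(K')=\gamma^t\big(R(a+\tau)-R(a)\big)\ge Q(r)\Delta.$$

So $K''$ is strictly better than $\hat K$ once $1+a^N/\delta^2<Q(r)$.

### A.5 Proof of Proposition 5

Extend $\pi$ by 0 to the negative axis. For $h=\dot\pi(1)/M<1$, put

$$\pi_M(x)=\frac1h\int_{x-h}^x\pi(y)\,dy.$$

The derivative $(\pi(x)-\pi(x-h))/h$ is $M$-Lipschitz, because all slopes of $\pi$ lie in $[0,\dot\pi(1)]$. It increases strictly on $[0,1]$, decreases strictly on $[1,1+h]$ and vanishes afterwards. So $\pi_M$ is S-shaped and satisfies Assumption A with $\bar K=2$. Also $\sup|\pi_M-\pi|\le\dot\pi(1)^2/M$.

Let $\hat K$ start at time 1 and alternate $N(r)$ periods on with $N(r)$ periods off, and take its cost as the budget. By (11), every optimal path for $\pi_M$ satisfies

$$|K_m-\hat K_m|<\min(u-a,\,1-v)\qquad\text{for }m\le T=\frac{\ln M}{\ln(1+r)}-C',$$

where $C'$ does not depend on $M$. Up to time $T$, the path is thus above $v$ in every on period and below $u$ in every off period. For large $M$ it has $K_1>u$ and rises twice through $[u,v]$ after $T-6N(r)$.
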